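\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\mass}{\mathsf{m}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}

\title{The optimal size of representations\\ in the Dempster-Shafer theory of concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg represent the belief and plausibility of a mass function on a finite concept lattice, along a meet-preserving embedding, as the inner and outer measures of a conceptual probability space. For a lattice with $n$ nonempty concepts, their space has up to $(n+1)!$ concepts. We prove that for $n\geq 3$ the optimal worst-case number is exactly $5\cdot 2^{n-2}+n-3$, and we construct the unique smallest space for every generic mass function. We also determine the least size of a distributive space for mass functions of full support, and show that a fixed error $\varepsilon$ lowers the worst-case size to $n^{\Theta(1/\varepsilon^2)}$ for large $n$.
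\end{abstract}

\section{Introduction}

\paragraph{Belief as inner measure.}
The belief and plausibility functions of Dempster-Shafer theory \cite{Shafer76} can be explained by an ordinary probability for which some events are not measurable. Fagin and Halpern \cite{FH} showed that every belief function on a finite set becomes an inner measure once the algebra of events is suitably enlarged. Earlier, Shafer \cite{Shafer79} had represented belief functions by meet-preserving maps into probability algebras. Belief functions on lattices other than power sets are studied in \cite{Barthelemy,Grabisch,Zhou}.

\paragraph{Conceptual probability spaces.}
Following \cite{Rough}, Frittella et al.\ \cite{FMPTW} carried this explanation over to formal concept analysis \cite{GW}. In their spaces the events are the concepts of a formal context, and a probability is defined on a Boolean sublattice of measurable concepts. Their main theorem \cite[Theorem 3.4]{FMPTW} embeds any finite concept lattice with a mass function into such a space, preserving meets, so that belief and plausibility become inner and outer measure.

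The space is large. Its lattice is the product of all principal ideals of the given lattice, and so has $(n+1)!$ elements when there are $n$ nonempty concepts forming a chain above an empty one. In \cite[Remark 1]{FMPTW} the authors discuss a more economical candidate, the power set of the set of concepts. They point out that in general the measurable concepts alone must fill a power set of about this size, and that without further concepts belief could not differ from plausibility. This leaves open how many further concepts are needed.

\paragraph{The size of a representation.}
The answer is about one quarter more. For $n\geq3$, we show that
\[
5\cdot 2^{n-2}+n-3
\]
concepts always suffice, and that this number cannot be lowered for any such $n$. The upper bound comes from an explicit context, which adds $n$ objects and $n$ features to the given one. For every lattice with $n\geq 3$, and every mass function outside finitely many hyperplanes, this context gives the unique smallest representation. If exactly $k$ concepts carry mass, the worst-case size is within a factor $2$ of $(n-k+1)2^k$.

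We then vary the requirements. For mass functions of full support, we give an exact formula for the least size of a distributive representation. Its worst case is $2^{n^2/4+O(n)}$, so the saving above depends on giving up distributivity. If instead a fixed additive error $\varepsilon\in(0,1)$ is allowed, the worst case is $n^{\Theta(1/\varepsilon^2)}$ for large $n$.

To our knowledge, the construction and the remark in \cite{FMPTW} are the only earlier bounds on the size of conceptual representations. Methods for reducing the number of focal elements, which bear on the approximate problem, are discussed in \cite{Afifi,Osswald}.

\paragraph{Structure of the paper.}
Section \ref{sec:prelim} fixes the definitions and relates measurable concepts to masses. Section \ref{sec:main} proves the main result, Theorem \ref{th:main}, and its version for few focal concepts. Section \ref{sec:variants} treats distributive and approximate representations. Section \ref{sec:example} compares the constructions on the music database of \cite{FMPTW}, and Section \ref{sec:conclusion} lists two open questions.

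\section{Order-theoretic preliminaries}
\label{sec:prelim}

This section recalls the setting of \cite{FMPTW} and proves a lemma on which all our lower bounds rest.

\paragraph{Contexts and concepts.}
A \emph{formal context} $\PP=(A,X,I)$ consists of a set $A$ of objects, a set $X$ of features and a relation $I\subseteq A\times X$. A \emph{concept} $c$ consists of an extension $\val{c}\subseteq A$ and an intension $\descr{c}\subseteq X$, where $\descr{c}$ is the set of features shared by all of $\val{c}$, and $\val{c}$ is the set of objects having all of $\descr{c}$. Under inclusion of extensions, the concepts form a lattice $\PP^+$ in which meets are intersections of extensions. We call $\PP$ \emph{finite} if $\PP^+$ is finite.

Write $\bar a$ for the least concept whose extension contains the object $a$, and $\bar x$ for the greatest concept whose intension contains the feature $x$. Then $aIx$ iff $\bar a\leq\bar x$. We use $\up$ and $\dn$ for upward and downward closure in $\PP^+$, and $\At(c)$ for the set of atoms of $\PP^+$ below $c$.

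\paragraph{Conceptual DS-structures.}
Let $\PP$ be finite, let $N$ be its set of \emph{nonempty} concepts (those with nonempty extension), and let $n:=|N|$. A \emph{mass function} is a probability distribution $\mass$ on $\PP^+$ concentrated on $N$. The pair $\DD=(\PP,\mass)$ is a \emph{conceptual DS-structure}, with belief and plausibility functions
\[
\bel_\mass(c):=\sum_{d\leq c}\mass(d),\qquad
\pl_\mass(c):=\sum_{\val{c\wedge d}\neq\varnothing}\mass(d).
\]
A concept of positive mass is \emph{focal}, and $\mass$ has \emph{full support} if every member of $N$ is focal. We call $\mass$ \emph{generic} if the $2^n$ sums $\sum_{d\in U}\mass(d)$, for $U\subseteq N$, are distinct. This excludes only finitely many hyperplanes, and implies full support. For instance, masses proportional to $1,2,\dots,2^{n-1}$ are generic.

\paragraph{Conceptual probability spaces.}
A \emph{conceptual probability space} $(\QQ,\mathbb{A},\mu)$ consists of a finite context $\QQ$, a Boolean algebra $\mathbb{A}$ with an embedding $e:\mathbb{A}\to\QQ^+$ preserving meets, joins and bounds, and a probability measure $\mu$ on $\mathbb{A}$. Thus a $\sigma$-algebra of concepts is always Boolean, as it is in both proofs of \cite[Theorem 3.4]{FMPTW}.

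We call the atoms of $\mathbb{A}$ \emph{cells}, identify elements of $\mathbb{A}$ with sets of cells, and write $e(p)$ for $e(\{p\})$. Cells of measure zero are allowed. For $z\in\QQ^+$, put
\[
\iota(z):=\{p\mid e(p)\leq z\},\qquad \gamma(z):=\bigcap\{U\in\mathbb{A}\mid z\leq e(U)\}.
\]
Then $z\leq e(U)$ iff $\gamma(z)\subseteq U$, so $\gamma$ preserves joins. The \emph{inner} and \emph{outer measures} are $\mu_*:=\mu\circ\iota$ and $\mu^*:=\mu\circ\gamma$. The concept $z$ is \emph{measurable} if it is in the image of $e$, or equivalently if $\iota(z)=\gamma(z)$.

\begin{definition}
A \emph{representation} of $\DD$ is a conceptual probability space $(\QQ,\mathbb{A},\mu)$ with an injective map $h:\PP^+\to\QQ^+$ that preserves binary meets and satisfies
\begin{equation}\label{eq:rep}
\mu_*(h(c))=\bel_\mass(c)\quad\text{and}\quad\mu^*(h(c))=\pl_\mass(c)\qquad\text{for all }c\in\PP^+.
\end{equation}
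Its \emph{size} is $|\QQ^+|$, and $\rho(\DD)$ denotes the least size of a representation of $\DD$. Two representations are \emph{isomorphic} if some isomorphism of their concept lattices commutes with the maps $h$ and restricts to a measure-preserving bijection of the measurable concepts.
\end{definition}

We assume from now on that $\val{\bot}=\varnothing$, so that $N=\PP^+\setminus\{\bot\}$. This loses nothing. If $\val{\bot}\neq\varnothing$, add a feature that no object has. This adjoins a new empty least concept, and leaves $N$ and the old values of belief and plausibility unchanged. A representation of the new structure restricts to one of the old. Conversely, a representation of the old structure extends by sending the new concept to the bottom of $\QQ^+$, which is unused because all old concepts have plausibility $1$.

Every finite lattice $L$ is the concept lattice of a context with empty bottom, namely $(L\setminus\{\bot\},L,\leq)$. We therefore describe examples directly as lattices.

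\paragraph{Types of cells.}
Let $h$ be a meet-preserving map from $\PP^+$ into the lattice of a conceptual probability space. For a cell $p$, the set $\{c\mid e(p)\leq h(c)\}$ is closed upward and under meets. If it is nonempty, it equals $\up d$ for a unique $d$, which we call the \emph{type} of $p$. Let $\nu(d)$ be the total measure of the cells of type $d$.

\begin{lemma}\label{lem:types}
We have $\mu_*(h(c))=\sum_{d\leq c}\nu(d)$ for every $c$. In a representation, $\nu=\mass$. In that case every focal concept is the type of a cell of positive measure, and every cell of positive measure has a focal type.
\end{lemma}
\begin{proof}
The set $\iota(h(c))$ consists of the cells whose type exists and is below $c$, which gives the formula. In a representation, $\sum_{d\leq c}\nu(d)=\sum_{d\leq c}\mass(d)$ for all $c$, so $\nu=\mass$ by induction on the order. In particular, the cells of focal type have total measure $1$.
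\end{proof}

\section{Smallest representations of conceptual DS-structures}
\label{sec:main}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $n\geq3$.
\begin{enumerate}
\item Every conceptual DS-structure $\DD$ with $n$ nonempty concepts satisfies $\rho(\DD)\leq 5\cdot2^{n-2}+n-3$.
\item If its mass function is generic, then $\DD$ has a unique smallest representation up to isomorphism. It is given by the context $\PP_N$ of Section \ref{ssec:construction}.
\item Some $\DD$ with $n$ nonempty concepts satisfies $\rho(\DD)=5\cdot2^{n-2}+n-3$.
\end{enumerate}
\end{theorem}

We construct the representation in Section \ref{ssec:construction}, count its concepts in Section \ref{ssec:count}, and prove its optimality in Section \ref{ssec:lower}. Section \ref{ssec:focal} takes the number of focal concepts into account.

\subsection{The construction}
\label{ssec:construction}

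Fix a set $\Omega\subseteq N$ containing $\top$ and all focal concepts. Theorem \ref{th:main} needs only the case $\Omega=N$. For $c\in\PP^+$, let
\[
\Gamma(c):=\{d\in\Omega\mid c\wedge d\neq\bot\}.
\]
A concept differs from $\bot$ iff its extension contains an object, iff it lies above an atom. Hence
\begin{equation}\label{eq:Gamma}
\Gamma(c)=\bigcup_{a\in\val{c}}\Gamma(\bar a)=\Omega\cap\up\At(c).
\end{equation}

For each $d\in\Omega$ we add to $\PP$ a new object, also called $d$, and a new feature $f_d$. The context $\PP_\Omega:=(A\sqcup\Omega,\ X\sqcup\{f_d\mid d\in\Omega\},\ J)$ has the following incidence, for $a\in A$, $x\in X$ and $d,d'\in\Omega$:
\begin{align*}
aJx&\iff aIx, & aJf_d&\iff d\notin\Gamma(\bar a),\\
d'Jx&\iff x\in\descr{d'}, & d'Jf_d&\iff d'\neq d.
\end{align*}
For $c\in\PP^+$ and $U\subseteq\Omega$, define the sets of objects
\[
H(c):=\val{c}\sqcup(\Omega\cap\dn c),\qquad
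E(U):=\{a\in A\mid\Gamma(\bar a)\subseteq U\}\sqcup U.
\]

\begin{lemma}\label{lem:extensions}
The extensions of $\PP_\Omega$ are exactly the sets $H(c)\cap E(U)$. Both $H(c)$ and $E(U)$ are extensions, and $E(U)$ is the smallest extension containing $U$.
\end{lemma}
\begin{proof}
For $Y\subseteq X$, the objects of $\PP_\Omega$ having all features in $Y$ form $H(c)$, where $c=\bigwedge_{x\in Y}\bar x$. Every $c$ arises in this way. The objects having all features $f_d$ with $d\notin U$ form $E(U)$. This proves the first claim. Since $H(\top)=E(\Omega)=A\sqcup\Omega$, both $H(c)$ and $E(U)$ are extensions.

Now suppose that $U\subseteq H(c)\cap E(V)$. Then $U\subseteq V$, so $E(U)\subseteq E(V)$. If $\top\in U$, then $c=\top$, so $E(U)\subseteq H(c)$. If $\top\notin U$, then $E(U)=U$, because $\top\in\Gamma(\bar a)$ for every $a\in A$. So again $E(U)\subseteq H(c)$.
\end{proof}

Let $h(c)$ and $e(U)$ be the concepts with extensions $H(c)$ and $E(U)$, and put $\mu(U):=\sum_{d\in U}\mass(d)$.

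\begin{lemma}\label{lem:rep}
The space $(\PP_\Omega,\mathcal{P}(\Omega),\mu)$, with the maps $e$ and $h$, is a representation of $\DD$. Moreover, $\iota(h(c))=\Omega\cap\dn c$ and $\gamma(h(c))=\Gamma(c)$.
\end{lemma}
\begin{proof}
By their definitions, $h$ and $e$ are injective and preserve meets and the top. By the last claim of Lemma \ref{lem:extensions}, $e$ preserves joins and the bottom, and
\begin{equation}\label{eq:iota}
\iota(z)=\val{z}\cap\Omega\qquad\text{for every }z\in\PP_\Omega^+.
\end{equation}
Thus $\iota(h(c))=\Omega\cap\dn c$. Since $\Omega\cap\dn c\subseteq\Gamma(c)$, equation \eqref{eq:Gamma} shows that $H(c)\subseteq E(U)$ iff $\Gamma(c)\subseteq U$. Thus $\gamma(h(c))=\Gamma(c)$. Applying $\mu$ gives \eqref{eq:rep}, as $\Omega$ contains every focal concept.
\end{proof}

\subsection{Counting the concepts}
\label{ssec:count}

Let $\omega:=|\Omega|$. There are $2^\omega$ measurable concepts, and Lemma \ref{lem:extensions} bounds the total by $(n+1)2^\omega$. We now show that far fewer pairs $(U,c)$ are needed.

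Call a pair $(U,c)$, with $U\subseteq\Omega$ and $c\in N\setminus\{\top\}$, \emph{admissible} if there is a nonempty set $T\subseteq\At(c)$ such that
\begin{equation}\label{eq:adm}
U=(U\cap\dn c)\cup(\Omega\cap\up T).
\end{equation}

\begin{lemma}\label{lem:adm}
Every nonmeasurable concept of $\PP_\Omega$ equals $h(c)\wedge e(U)$ for some admissible pair $(U,c)$.
\end{lemma}
\begin{proof}
Write its extension as $H(c)\cap E(V)=B\sqcup S$, where
\[
B=\{a\in\val{c}\mid\Gamma(\bar a)\subseteq V\},\qquad S=V\cap\dn c.
\]
If $c=\top$, the extension is $E(V)$. If $B=\varnothing$, it is $E(S)$ by Lemma \ref{lem:extensions}. Hence $c\neq\top$ and $B\neq\varnothing$.

Let $T:=\bigcup_{a\in B}\At(\bar a)$, a nonempty subset of $\At(c)$, and put $U:=S\cup(\Omega\cap\up T)$. By \eqref{eq:Gamma}, $U=S\cup\bigcup_{a\in B}\Gamma(\bar a)$. Therefore $S\subseteq U\subseteq V$, so $U\cap\dn c=S$ and the pair $(U,c)$ is admissible. Also $B\sqcup S\subseteq E(U)\subseteq E(V)$, and so $H(c)\cap E(U)=B\sqcup S$.
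\end{proof}

For $\Omega=N$, the idea of the count is this. Once the minimal elements of $U$ are fixed, $c$ must be one of their common upper bounds, and all those upper bounds must belong to $U$. So each additional candidate for $c$ halves the proportion of eligible sets $U$.

\begin{lemma}\label{lem:count}
If $\Omega$ contains exactly $\alpha$ atoms of $\PP^+$, then
\[
|\PP_\Omega^+|\ \leq\ \bigl(5+3(n-\omega)\bigr)\,2^{\omega-2}+\alpha-\tfrac14 .
\]
\end{lemma}
\begin{proof}
For every integer $r\geq1$ we have
\begin{equation}\label{eq:elementary}
(r-1)2^{-r}\leq\tfrac14\qquad\text{and}\qquad r-1\leq 2^{r-3}+1.
\end{equation}
Choose a witness $T$ for each admissible pair $(U,c)$, and distinguish three cases.

\emph{Case 1: $c\notin\Omega$.} Since $\top\in U$ by \eqref{eq:adm}, there are at most $(n-\omega)2^{\omega-1}$ such pairs.

\emph{Case 2: $c\in\Omega$, and some $t\in T$ lies outside $\Omega$.} Fix $t$ and let $r:=|\Omega\cap\up t|$. The set $U$ contains $\Omega\cap\up t$, and $c$ is a member of $\Omega\cap\up t$ other than $\top$. This leaves at most $(r-1)2^{\omega-r}\leq2^{\omega-2}$ pairs. Summing over $t$ gives at most $(n-\omega)2^{\omega-2}$ pairs.

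\emph{Case 3: $c\in\Omega$ and $T\subseteq\Omega$.} For a nonempty antichain $M\subseteq\Omega$, let $\mathcal{U}_M$ be the family of subsets of $\Omega$ whose set of minimal elements is $M$. Its members are the sets $M\cup R$ with $R\subseteq(\Omega\cap\up M)\setminus M$. These families partition the nonempty subsets of $\Omega$, so $\sum_M|\mathcal{U}_M|=2^\omega-1$.

Fix $M$. Let $K$ be the set of common upper bounds of $M$ in $\Omega$, and let $r:=|K|$; note that $\top\in K$. Consider a pair of Case 3 with $U\in\mathcal{U}_M$. By \eqref{eq:adm}, $T\subseteq U$, and since $T$ consists of atoms, $T\subseteq M$. Again by \eqref{eq:adm}, a minimal element of $U$ is either below $c$ or above some $t\in T$. In the second case it equals $t$, and so is below $c$ as well. Thus $c$ is an upper bound of $M$. Moreover, $K\subseteq\Omega\cap\up T$ because $\varnothing\neq T\subseteq M$. We have shown that
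\[
c\in K\setminus\{\top\}\qquad\text{and}\qquad K\subseteq U.
\]

If $|M|\geq2$, then $K\subseteq(\Omega\cap\up M)\setminus M$, since $M$ is an antichain. So exactly a fraction $2^{-r}$ of the members of $\mathcal{U}_M$ contain $K$. By \eqref{eq:elementary}, the number of pairs for this $M$ is at most
\[
(r-1)2^{-r}|\mathcal{U}_M|\leq\tfrac14|\mathcal{U}_M|.
\]
If $|M|=1$, pairs occur only when $M=T=\{t\}$ for an atom $t$. Then $U=K=\Omega\cap\up t$ and $|\mathcal{U}_M|=2^{r-1}$. By \eqref{eq:elementary}, the number of pairs is at most $r-1\leq\frac14|\mathcal{U}_M|+1$.

Case 3 therefore contributes at most $\frac14(2^\omega-1)+\alpha$ pairs. By Lemma \ref{lem:adm}, adding the three cases and the $2^\omega$ measurable concepts gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
Take $\Omega=N$. If $\alpha\leq n-2$, then Lemma \ref{lem:count} and integrality give
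\begin{equation}\label{eq:upper}
|\PP_N^+|\leq5\cdot2^{n-2}+n-3.
\end{equation}
Otherwise all members of $N\setminus\{\top\}$ are atoms, and the only admissible pairs are the $n-1$ pairs $(\{t,\top\},t)$. Then $|\PP_N^+|\leq2^n+n-1$, which implies \eqref{eq:upper} for $n\geq3$.
\end{proof}

\subsection{Optimality}
\label{ssec:lower}

The bound \eqref{eq:upper} is smaller than $2^{n+1}$, so a competing representation cannot afford even one extra cell. For a generic mass function, this determines its inner and outer approximations. The rest of the argument is the usual proof that a Dedekind--MacNeille completion is minimal (cf.\ \cite{GW}).

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
Let $\Omega=N$. Consider a representation $(\QQ,\mathbb{A},\mu')$, with maps $e',h',\iota',\gamma'$, whose size is at most $|\PP_N^+|$. As $|\PP_N^+|<2^{n+1}$, it has at most $n$ cells. By Lemma \ref{lem:types}, it has exactly one cell of each type $d\in N$, and this cell has measure $\mass(d)$. Identify each cell with its type. Then
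\begin{equation}\label{eq:forced}
\iota'(h'(c))=N\cap\dn c\qquad\text{and}\qquad\gamma'(h'(c))=\Gamma(c).
\end{equation}
The first identity is the definition of type. The second holds because both sets have mass $\pl_\mass(c)$ and $\mass$ is generic.

To each object $o$ and feature $y$ of $\PP_N$ assign elements $u(o),v(y)\in\QQ^+$ by
\[
u(a):=h'(\bar a),\qquad u(d):=e'(d),\qquad v(x):=h'(\bar x),\qquad v(f_d):=e'(N\setminus\{d\}).
\]
Then $oJy$ iff $u(o)\leq v(y)$. For the pairs $(a,x)$ and $(d',f_d)$ this holds because $h'$ and $e'$ are order embeddings. For the other two kinds of pair it follows from \eqref{eq:forced}.

Define $\varphi:\PP_N^+\to\QQ^+$ by $\varphi(z):=\bigvee\{u(o)\mid o\in\val{z}\}$. If $o\notin\val{z}$, there is a feature $y\in\descr{z}$ that $o$ lacks. Then $\varphi(z)\leq v(y)$ but $u(o)\nleq v(y)$. Hence
\begin{equation}\label{eq:inverse}
\val{z}=\{o\mid u(o)\leq\varphi(z)\}.
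\end{equation}
So $\varphi$ is an order embedding. Since $|\QQ^+|\leq|\PP_N^+|$, it is a lattice isomorphism. Finally, \eqref{eq:forced} gives
\[
\{o\mid u(o)\leq h'(c)\}=H(c),\qquad\{o\mid u(o)\leq e'(U)\}=E(U).
\]
By \eqref{eq:inverse}, $\varphi^{-1}\circ h'=h$ and $\varphi^{-1}\circ e'=e$. The two representations are therefore isomorphic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(3)]
Let $\PP^+$ consist of $\bot$, of $n-2$ atoms, of one further element $b$ above all the atoms, and of a top $\top>b$. Choose a generic mass function. By part (2), $\rho(\DD)=|\PP_N^+|$.

Here $\Gamma(t)=\{t,b,\top\}$ for each atom $t$. For each nonempty set $T$ of atoms, put
\[
z_T:=h(b)\wedge e(T\cup\{b,\top\}).
\]
By \eqref{eq:iota}, $\iota(z_T)=T\cup\{b\}$ and $\iota(h(t))=\{t\}$. So the concepts $z_T$ and $h(t)$ are all distinct, and $\top$ belongs to none of their images under $\iota$. On the other hand, $\top\in\gamma(h(t))$, and $h(t)\leq z_T$ for $t\in T$. So $\top$ belongs to all of their images under $\gamma$, and none of them is measurable. Consequently
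\[
|\PP_N^+|\geq2^n+(2^{n-2}-1)+(n-2)=5\cdot2^{n-2}+n-3.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $\mass$ has full support, but is not necessarily generic. Every representation has at least $2^n$ measurable concepts by Lemma \ref{lem:types}. The $n-1$ concepts $h(c)$ with $c\in N\setminus\{\top\}$ are nonmeasurable, since $\pl_\mass(c)\geq\bel_\mass(c)+\mass(\top)$. Hence $\rho(\DD)\geq2^n+n-1$, and for $n\geq 3$ the size of $\PP_N^+$ is within a factor $5/4$ of the optimum. For a chain, every admissible pair has $U=N$, so $\rho(\DD)=2^n+n-1$. This is the case in which the construction of \cite{FMPTW} has size $(n+1)!$.
\end{remark}

\subsection{Few focal concepts}
\label{ssec:focal}

Mass functions arising from evidence often have small support. The exponential part of the size then depends only on the support.

\begin{theorem}\label{th:focal}
Let $1\leq k\leq n$. Every conceptual DS-structure with $n$ nonempty concepts, exactly $k$ of them focal, satisfies $\rho(\DD)\leq(n-k+1)2^{k+1}$. Some such structure satisfies $\rho(\DD)\geq(n-k+1)2^{k-1}$.
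\end{theorem}
\begin{proof}
Let $\Omega$ consist of $\top$ and the focal concepts. Since $\alpha\leq\omega\leq2^{\omega-1}$, Lemma \ref{lem:count} gives $\rho(\DD)\leq(7+3(n-\omega))2^{\omega-2}$. For both $\omega=k$ and $\omega=k+1$, this is at most $(n-k+1)2^{k+1}$.

For the lower bound, let $r:=\lfloor(n-k)/2\rfloor$ and order the set
\[
\{(i,j)\in\{0,\dots,k\}\times\{0,\dots,r\}\mid j=0\text{ or }i\in\{0,k\}\}
\]
coordinatewise. It has a top and is closed under coordinatewise minima, so it is a lattice. It has $k+2r$ elements besides its bottom. If $n-k$ is odd, adjoin a new top. Give mass $1/k$ to each of $(1,0),\dots,(k,0)$.

In any representation, the set $C$ of cells of positive measure has at least $k$ elements. For $S\subseteq C$ and $0\leq j\leq r$, consider $z:=e(S)\vee h(0,j)$. Since $\pl_\mass(0,j)=0$, the set $\gamma(h(0,j))$ is disjoint from $C$. As $\gamma$ preserves joins, $\gamma(z)\cap C=S$. Furthermore $\bel_\mass(k,j)=1$, so $e(C)\leq h(k,j)$ and
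\[
h(0,j)\leq z\leq h(k,j).
\]
As $h$ is an order embedding, $j$ is the largest index $j'$ with $h(0,j')\leq z$. Thus $z$ determines both $S$ and $j$, and the size is at least $(r+1)2^k\geq(n-k+1)2^{k-1}$.
\end{proof}

\section{Distributive and approximate representations}
\label{sec:variants}

In Section \ref{ssec:distr} we require the representing lattice to be distributive, as it is in a classical probability space. In Section \ref{ssec:approx} we relax the equalities \eqref{eq:rep}.

\subsection{The cost of distributivity}
\label{ssec:distr}

For $d\in N$, let $\delta(d):=0$ if $d=\bigvee\At(d)$, and $\delta(d):=1$ otherwise.

\begin{theorem}\label{th:distr}
If $\mass$ has full support, the least size of a representation of $(\PP,\mass)$ with a distributive concept lattice is
\begin{equation}\label{eq:product}
\prod_{d\in N}\bigl(2^{|\At(d)|}+\delta(d)\bigr).
\end{equation}
For $n\geq2$, the maximum of this product over lattices with $n$ nonempty concepts lies between $2^{\lfloor(n+1)^2/4\rfloor}$ and $2^{(n+1)^2/4+n}$.
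\end{theorem}
\begin{proof}
\emph{Lower bound.} If $\QQ^+$ is distributive, the map $z\mapsto(z\wedge e(p))_p$ is an isomorphism onto the product of the intervals $[\bot,e(p)]$ over all cells $p$. In particular, $\gamma(z)=\{p\mid z\wedge e(p)\neq\bot\}$.

Let $p$ be a cell of positive measure and type $d$. Since $\pl_\mass(\bot)=0$, we have $h(\bot)\wedge e(p)=\bot$. If $t$ is an atom with $t\nleq d$, then $e(p)\leq h(d)$ gives
\[
h(t)\wedge e(p)=h(t\wedge d)\wedge e(p)=\bot.
\]
So every cell of positive measure in $\gamma(h(t))$ has its type in $\up t$. By Lemma \ref{lem:types}, the cells with type in $\up t$ have total measure $\pl_\mass(t)=\mu(\gamma(h(t)))$. Hence all those of positive measure belong to $\gamma(h(t))$.

It follows that the elements $h(t)\wedge e(p)$, for $t\in\At(d)$, differ from $\bot$ and have pairwise meets $\bot$. By distributivity they have $2^{|\At(d)|}$ distinct joins, all below $e(p)\wedge h(\bigvee\At(d))$. If $\delta(d)=1$, then $e(p)\nleq h(\bigvee\At(d))$, so $e(p)$ is not one of these joins. Thus $[\bot,e(p)]$ has at least $2^{|\At(d)|}+\delta(d)$ elements. Every $d\in N$ is the type of a cell of positive measure, which proves the lower bound.

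\emph{Upper bound.} We use the product construction of \cite{FMPTW} with different factors. Let $L_d$ be $\mathcal{P}(\At(d))$, with a new top adjoined if $\delta(d)=1$, and denote its top by $1_d$. Take $\QQ^+\cong\prod_{d\in N}L_d$ and $\mathbb{A}=\mathcal{P}(N)$, with the measure given by $\mass$. Define
\[
e(U)_d:=\begin{cases}1_d&\text{if }d\in U,\\ \varnothing&\text{otherwise,}\end{cases}
\qquad
h(c)_d:=\begin{cases}1_d&\text{if }d\leq c,\\ \At(c)\cap\At(d)&\text{otherwise.}\end{cases}
\]
Since $\At(c\wedge c')=\At(c)\cap\At(c')$, the map $h$ preserves meets. We have $h(c)_d=1_d$ iff $d\leq c$, and $h(c)_d\neq\varnothing$ iff $c\wedge d\neq\bot$. These two equivalences give injectivity and \eqref{eq:rep}.

\emph{Worst case.} If $\PP^+$ has $\alpha$ atoms, then \eqref{eq:product} is at most $2^{\alpha+(\alpha+1)(n-\alpha)}\leq2^{(n+1)^2/4+n}$. If $N$ consists of $\alpha=\lceil n/2\rceil$ atoms below a chain of $n-\alpha$ elements, then \eqref{eq:product} is at least $2^{\alpha(n+1-\alpha)}=2^{\lfloor(n+1)^2/4\rfloor}$.
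\end{proof}

\begin{remark}
For the power set of an $s$-element set, \eqref{eq:product} equals $2^{s2^{s-1}}$. This is exactly the number of events in the Fagin--Halpern construction, as given in \cite[Theorem 2.2]{FMPTW}. For full support, that construction is therefore optimal among distributive representations. For $s\geq2$, Theorem \ref{th:main} gives a conceptual representation with fewer than $2^{2^s}$ concepts.
\end{remark}

\subsection{Allowing an error}
\label{ssec:approx}

An \emph{$\varepsilon$-representation} is defined like a representation, except that each equality in \eqref{eq:rep} need only hold within $\varepsilon$. The map $h$ must still be injective and preserve meets.

\begin{theorem}\label{th:approx}
Let $0<\varepsilon<1$ and $\kappa:=10^{-9}$.
\begin{enumerate}
\item Every conceptual DS-structure with $n$ nonempty concepts has an $\varepsilon$-representation of size at most $(4n)^{1+1/(2\varepsilon^2)}$.
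\item If $n\geq4^{\lceil1/\varepsilon^2\rceil}$, some structure with $n$ nonempty concepts has no $\varepsilon$-representation of size less than $n^{\kappa/\varepsilon^2}$. This remains true if only belief is to be approximated.
\end{enumerate}
\end{theorem}

We use two standard inequalities. By Hoeffding's inequality \cite{Hoeffding}, the mean of $k$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2k\varepsilon^2)$. By Khintchine's inequality \cite{Szarek}, $\mathbf{E}\,|\sum_j b_j\sigma_j|\geq\|b\|_2/\sqrt2$ for a real vector $b$ and independent uniform signs $\sigma_j$.

Part (1) combines Theorem \ref{th:focal} with ordinary sampling. Part (2) reduces to approximating a complete bipartite graph by a sparse one. Lower bounds of the same order are known for cut sparsifiers \cite{Andoni,Carlson}. We prove the additive version that we need by applying Khintchine's inequality row by row, as in Littlewood's inequality for bilinear forms \cite{Littlewood}. The constant $\kappa$ is not optimized.

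\begin{proof}[Proof of Theorem \ref{th:approx}]
(1) Draw $k:=\lceil\ln(4n)/(2\varepsilon^2)\rceil$ independent concepts from $\mass$, and let $\mass'$ be their empirical distribution. At $\bot$ and $\top$, the belief and plausibility of $\mass'$ are exact. Each of the other $2(n-1)$ values errs by more than $\varepsilon$ with probability at most $1/(2n)$. So for some outcome all errors are at most $\varepsilon$. By Theorem \ref{th:focal}, the structure $(\PP,\mass')$ has a representation of size at most $n2^{k+1}\leq(4n)^{1+1/(2\varepsilon^2)}$.

(2) We may assume $\varepsilon\leq1/2000$, since otherwise the claim follows from the injectivity of $h$. Put $s:=\lfloor\log_4n\rfloor$, so that $s\geq1/\varepsilon^2$ and $s\geq\frac14\log_2n$. Let $V$ be the disjoint union of two $s$-element sets $V_1$ and $V_2$. Let $\PP^+$ be $\mathcal{P}(V)$, with a chain added on top so that $|N|=n$. Give mass $1/s^2$ to each pair $\{i,j\}$ with $i\in V_1$ and $j\in V_2$.

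Suppose that $g:=\mu_*\circ h$ is everywhere within $\varepsilon$ of $\bel_\mass$. By Lemma \ref{lem:types}, $g(c)=\sum_{d\subseteq c}\nu(d)$ for $c\subseteq V$. We show that many types $d$ have $\nu(d)>0$.

\emph{Step 1: little weight lies on subsets that are not pairs.} Form a random $c\subseteq V$ by including each element independently with probability $\theta$. Taking expectations shows that $G(\theta):=\sum_{d\subseteq V}\nu(d)\theta^{|d|}$ is within $\varepsilon$ of $\theta^2$. Therefore
\[
\sum_{d\subseteq V}\nu(d)\bigl(2^{-|d|}-\tfrac14\bigr)^2
=G(\tfrac14)-\tfrac12G(\tfrac12)+\tfrac1{16}G(1)\leq\tfrac{25}{16}\varepsilon.
\]
The square is at least $1/64$ whenever $|d|\neq2$. So these subsets of $V$ have total weight at most $100\varepsilon$.

\emph{Step 2: the weights of pairs are accurate on rectangles.} For $i\in V_1$ and $j\in V_2$, write $\nu_{ij}:=\nu(\{i,j\})$ and $\Delta_{ij}:=\nu_{ij}-1/s^2$. For $B\subseteq V_1$ and $C\subseteq V_2$, Step 1 gives
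\[
g(B\cup C)-g(B)-g(C)-100\varepsilon\ \leq\sum_{(i,j)\in B\times C}\nu_{ij}\ \leq\ g(B\cup C).
\]
We have $\bel_\mass(B)=\bel_\mass(C)=0$ and $\bel_\mass(B\cup C)=|B||C|/s^2$. With $\eta:=103\varepsilon\leq1/16$, it follows that
\begin{equation}\label{eq:rect}
\Bigl|\sum_{(i,j)\in B\times C}\Delta_{ij}\Bigr|\leq\eta.
\end{equation}

\emph{Step 3: many pairs have positive weight.} Splitting rows and columns by sign, \eqref{eq:rect} yields
\[
\sum_i\Bigl|\sum_j\Delta_{ij}\Bigr|\leq2\eta,\qquad
\sum_i\Bigl|\sum_j\Delta_{ij}\sigma_j\Bigr|\leq4\eta\quad\text{for all }\sigma\in\{-1,1\}^{V_2}.
\]
Averaging over $\sigma$, Khintchine's inequality gives $\sum_i\|\Delta_i\|_2\leq6\eta$, where $\Delta_i$ is row $i$. By Markov's inequality, at least $s/2$ rows satisfy both $|\sum_j\Delta_{ij}|\leq8\eta/s$ and $\|\Delta_i\|_2\leq24\eta/s$. For such a row,
\[
\sum_j\nu_{ij}\geq\frac1{2s},\qquad
\Bigl(\sum_j\nu_{ij}^2\Bigr)^{1/2}\leq\frac{24\eta+s^{-1/2}}{s}\leq\frac{2500\varepsilon}{s}.
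\]
By the Cauchy--Schwarz inequality, the row has at least $(5000\varepsilon)^{-2}$ nonzero entries $\nu_{ij}$.

Distinct types belong to distinct cells, so the number of cells is at least
\[
\frac{s}{2}\,(5000\varepsilon)^{-2}\geq\frac{\kappa\log_2n}{\varepsilon^2}.
\]
The measurable concepts alone thus number at least $n^{\kappa/\varepsilon^2}$.
\end{proof}

\section{Example: a music database}
\label{sec:example}

We compare the constructions on the database of \cite[Section 5]{FMPTW}, with a mass function of full support.

\paragraph{The context.}
There are three songs $a,b,c$ and $n=6$ nonempty concepts. The atoms $t_1=$ \texttt{E-Pop}, $t_2=$ \texttt{Pop-R\&B} and $t_3=$ \texttt{Funk} have extensions $\{a\}$, $\{b\}$ and $\{c\}$. The others are $d_1=$ \texttt{Pop}, $d_2=$ \texttt{R\&B} and $\top$, with extensions $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$. Hence
\[
\Gamma(t_1)=\{t_1,d_1,\top\},\qquad
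\Gamma(t_2)=\{t_2,d_1,d_2,\top\},\qquad
\Gamma(t_3)=\{t_3,d_2,\top\}.
\]

\paragraph{The representation.}
The context $\PP_N$ has $64$ measurable concepts. Listing the admissible pairs gives the following $11$ nonmeasurable ones.
\begin{center}
\begin{tabular}{|c|l|}
\hline
second entry of the pair & extensions obtained\\
\hline\hline
an atom & $\{a,t_1\}$, $\{b,t_2\}$, $\{c,t_3\}$\\
\hline
$d_1$ & $\{a,t_1,d_1\}$, $\{a,t_1,t_2,d_1\}$, $\{b,t_2,d_1\}$, $\{a,b,t_1,t_2,d_1\}$\\
\hline
$d_2$ & $\{c,t_3,d_2\}$, $\{c,t_2,t_3,d_2\}$, $\{b,t_2,d_2\}$, $\{b,c,t_2,t_3,d_2\}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Comparison.}
Our representation has $75$ concepts, and by Theorem \ref{th:main} no smaller one exists when the masses are generic. The product of principal ideals used in \cite{FMPTW} has $2^3\cdot4^2\cdot7=896$ elements. By Theorem \ref{th:distr}, a distributive representation needs $2^{10}=1024$.

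\section{Conclusion}
\label{sec:conclusion}

For $n\geq3$ nonempty concepts, the representation theorem of \cite{FMPTW} holds with spaces of at most $5\cdot2^{n-2}+n-3$ concepts, and with no smaller bound. Two related questions remain open.

\paragraph{Modular representations.}
For mass functions of full support, the worst-case size is $\Theta(2^n)$ among all lattices and $2^{n^2/4+O(n)}$ among distributive ones. We do not know where it falls when the representing lattice is required to be modular.

\paragraph{Small errors.}
Theorem \ref{th:approx} determines the exponent up to a constant factor when $\varepsilon$ is at least a constant multiple of $1/\sqrt{\log n}$. We have not determined the optimal size for smaller errors. In particular, we do not know the largest error at which $2^{\Omega(n)}$ concepts are still required.

\begin{thebibliography}{99}

\bibitem{Afifi} S.~Afifi. Decision-aware approximation of belief functions for evidential combinatorial optimization. arXiv:2608.10650, 2026.

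\bibitem{Andoni} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff and Q.~Zhang. On sketching quadratic forms. arXiv:1511.06099, 2015.

\bibitem{Barthelemy} J.-P. Barth\'elemy. Monotone functions on finite lattices: an ordinal approach to capacities, belief and necessity functions. In \emph{Preferences and Decisions under Incomplete Knowledge}. Physica-Verlag, 2000.

\bibitem{Carlson} C.~Carlson, A.~Kolla, N.~Srivastava and L.~Trevisan. Optimal lower bounds for sketching graph cuts. arXiv:1712.10261.

\bibitem{Rough} W.~Conradie, S.~Frittella, K.~Manoorkar, S.~Nazari, A.~Palmigiano, A.~Tzimoulis and N.~M. Wijnberg. Rough concepts. arXiv:1907.00359, 2019.

\bibitem{FH} R.~Fagin and J.~Y. Halpern. Uncertainty, belief, and probability. \emph{Computational Intelligence} 7 (1991), 160--173.

\bibitem{FMPTW} S.~Frittella, K.~Manoorkar, A.~Palmigiano, A.~Tzimoulis and N.~Wijnberg. Toward a Dempster-Shafer theory of concepts. arXiv:1908.05145, 2019. Statement numbers refer to the arXiv version.

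\bibitem{GW} B.~Ganter and R.~Wille. \emph{Formal Concept Analysis: Mathematical Foundations}. Springer, 1999.

\bibitem{Grabisch} M.~Grabisch. Belief functions on lattices. \emph{International Journal of Intelligent Systems} 24 (2009), 76--95.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58 (1963), 13--30.

\bibitem{Littlewood} J.~E. Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quarterly Journal of Mathematics} 1 (1930), 164--174.

\bibitem{Osswald} C.~Osswald. Controling the number of focal elements. arXiv:1303.3422, 2013.

\bibitem{Shafer76} G.~Shafer. \emph{A Mathematical Theory of Evidence}. Princeton University Press, 1976.

\bibitem{Shafer79} G.~Shafer. Allocations of probability. \emph{Annals of Probability} 7 (1979), 827--839.

\bibitem{Szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica} 58 (1976), 197--208.

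\bibitem{Zhou} C.~Zhou. Belief functions on distributive lattices. \emph{Artificial Intelligence} 201 (2013), 1--31.

\end{thebibliography}

\end{document}
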